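# Size Bounds for Exact Formulations of Multistage Stochastic Self-Scheduling Unit Commitment with Unequal Ramp Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multi-period studies of the stochastic self-scheduling unit commitment polytope often assume that a generator ramps up and down at the same rate. The convex hull for a fixed generator then has an extended formulation of size linear in the number $N$ of scenario tree nodes. We show that this depends on the equality of the rates. On trees that branch only in the last period, an arbitrarily small difference between the rates can raise the minimum size of an exact formulation from $\Theta(N)$ to $\Theta(N^2)$. Next, we consider trees with at least three periods in which every non-leaf node branches. We determine the minimum size up to a constant factor for all minimum-up/down times, provided the ratio of the generation range to the sum of the ramp rates is bounded away from one. Finally, a fixed generator has linear-size formulations on all trees if and only if its ramp rates have a rational ratio or their sum exceeds the generation range. The upper bounds are attained by linear programs. The lower bounds allow arbitrary auxiliary variables, and they hold for semidefinite formulations when size counts matrix entries.

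*Key words:* stochastic integer programming; extended formulations; fooling sets; self-scheduling unit commitment

## 1 Introduction

A power producer that self-schedules in the real-time market chooses its commitment and output as prices unfold. With prices modeled by a scenario tree, this is a large mixed-integer program. The same feasible set appears once for each generator in stochastic network-constrained unit commitment. Formulations of its convex hull are therefore useful, provided they are small.

In [13], Pan and Guan describe this hull for two periods and for a special three-period tree. For a general tree with $N$ nodes they derive $\mathcal O(N^2)$ strong valid inequalities. From three periods onward they take the ramp-up rate $V^+$ equal to the ramp-down rate $V^-$, noting that their results extend to unequal rates. We ask how small a complete description can be if auxiliary variables are allowed, and whether the equality of the rates matters.

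For deterministic problems, ramping polytopes are studied in [2], polynomial-size hull formulations are given in [10, 1], and recent developments appear in [15]. For scenario trees, further cutting planes are derived in [9, 14]. The closest result is that of Guan, Pan and Zhou [8]. They observe that, with equal rates, a generator needs only a bounded number of output levels, and they convert a dynamic program on these levels into a formulation of size $\mathcal O(N)$. The constant depends on the generator. We know of no published superlinear lower bound on extended formulations of the polytope in [13].

Our lower bounds use the factorization approach of [17, 7] and the fooling set method (see [5]). The bound on fooling sets in terms of rank is due to [3], and its use for semidefinite formulations goes back to [11]. What is new is the construction of large fooling sets from ramping constraints. Our contributions are as follows.

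1. We prove a lower bound for every tree with $n$ scenarios and $T$ periods. If the ramp rates are smaller than the generation range and differ by a sufficiently small positive amount, every exact formulation has size at least $n\lfloor T/2\rfloor$. This can be of order $N^2$ (Theorem 1).

2. For trees with $T\ge3$ in which every non-leaf node branches, we show that the minimum size is $\Theta(\kappa N)$, where $\kappa$ is an explicit function of the generator and of $T$. This holds whenever the ratio $\rho$ of the generation range to $V^++V^-$ is bounded away from one (Theorem 2).

3. We characterize the generators that have linear-size formulations on all trees. For every fixed generator with $\rho>1$ and $V^+/V^-$ irrational, some trees require size $\Omega(N^{5/3})$ (Theorem 3).

Section 2 states the model. Section 3 gives the upper bound, and Section 4 develops the lower bound method. Section 5 matches the two on branching trees, Section 6 treats a fixed generator on general trees, and Section 7 concludes. The longer proofs are in the appendices.

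## 2 Notation and Formulation

Let $\mathcal T=(\mathcal V,\mathcal E)$ be a scenario tree with root $0$ and $N=|\mathcal V|$ nodes. Node $i$ has period $t(i)$ and parent $i^-$. The root is in period 1, and all $n$ leaves are in period $T\ge2$. The set $\mathcal H_r(i)$ consists of $i$ and its descendants at most $r-1$ periods later.

The tree is *branching* if every non-leaf node has at least two children. It is a *flower* if it consists of a path of $T-1$ nodes followed by $n$ leaves. Both types are used in [13].

A *generator* is specified by output limits $0\le\underline C<\overline C$, ramp rates $V^+,V^->0$, and minimum-up/down times $L,\ell\ge1$. Let $x$ denote output, $y$ online status and $u$ start-up. The set $P$ of [13] consists of all $(x,y,u)$ with $y,u$ binary and $\underline Cy_i\le x_i\le\overline Cy_i$ for all $i$, such that for all $i\neq0$,

$$
\begin{aligned}
&y_i-y_{i^-}\le y_k,\quad \forall k\in\mathcal H_L(i), &&\text{(1a)}\\
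&y_{i^-}-y_i\le 1-y_k,\quad \forall k\in\mathcal H_\ell(i), &&\text{(1b)}\\
&y_i-y_{i^-}\le u_i\le\min\{y_i,\,1-y_{i^-}\}, &&\text{(1c)}\\
&x_i-x_{i^-}\le V^+y_{i^-}+\overline C(1-y_{i^-}), &&\text{(1d)}\\
&x_{i^-}-x_i\le V^-y_i+\overline C(1-y_i). &&\text{(1e)}
\end{aligned}
$$

We abbreviate

$$a=V^+,\quad b=V^-,\quad \sigma=a+b,\quad D=\overline C-\underline C,\quad \rho=D/\sigma,\quad \alpha=a/\sigma,$$

and call $z_i=x_i-\underline Cy_i\in[0,D]$ the *level* of node $i$. Constraints (1d) and (1e) require $-b\le z_i-z_{i^-}\le a$ when both nodes are online, and are redundant otherwise. The *reflection* $z_i\mapsto Dy_i-z_i$ maps $P$ linearly onto the set with $a$ and $b$ exchanged. We may therefore exchange the rates in any proof.

An *exact formulation* writes $\mathrm{conv}(P)$ as an affine image of

$$\{\xi\in\mathcal A:\ M_1(\xi)\succeq0,\ \dots,\ M_s(\xi)\succeq0\},$$

where $\mathcal A$ is an affine space and $M_j$ is an affine map into the symmetric matrices of order $d_j$. Its *size* is $\sum_jd_j^2$. Let $\mathrm{sdp}(P)$ be the minimum size. Let $\mathrm{lin}(P)$ be the minimum when all $d_j=1$, which is the least number of inequalities in a linear extended formulation. Thus $\mathrm{sdp}(P)\le\mathrm{lin}(P)$.

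A second-order cone of dimension $k$ can be written with at most $k$ blocks of order two (see [4]). Up to a factor of four, our lower bounds therefore also apply to the total cone dimension of second-order cone formulations.

The bounds involve one arithmetic parameter. For $V\in\{a,b\}$, let

$$q(V)=\min\{k\in\mathbb Z,\ k\ge1:\ (kV\bmod\sigma)\notin(0,D]\},$$

with $\min\emptyset=\infty$, and put $q=\max\{q(a),q(b)\}$. If $\rho\ge1$, then $q$ is the denominator of $\alpha$ in lowest terms, and $q=\infty$ when $\alpha$ is irrational. If $\rho<1$, then $q$ is finite, because the multiples of an irrational number are dense modulo one. Equal rates give $q\le2$. Define

$$\kappa=\min\{T,q\}\cdot\min\{T,\max\{1,\rho\}\},\qquad \eta=1-\min\{\rho,1/\rho\}.\tag{2}$$

Finally, $s^+=\max\{s,0\}$, and $\|s\|$ is the distance from $s$ to the nearest integer. We use Dirichlet's theorem in the following form: for every real $Q\ge1$ there is an integer $1\le m\le Q$ with $\|m\alpha\|<1/Q$.

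## 3 A Formulation Based on Generation Levels

We first extend the approach of [8] to unequal rates. A full ramp up and a full ramp down change the level by the same amount modulo $\sigma$. This limits the levels that can occur.

**Proposition 1** *There is a set $\Lambda\subseteq[0,D]$ with $|\Lambda|\le8\kappa$ that contains the level of every online node at every extreme point of $\mathrm{conv}(P)$.*

Proof: See Appendix A.1. ∎

Dynamic programming over $\Lambda$ gives a flow formulation, as in [12, 8]. Listing all transitions could take order $|\Lambda|^2$ arcs per node. We reduce this to order $|\Lambda|$ with the block decomposition used for sliding-window maxima in [16].

**Proposition 2** *On every tree, $\mathrm{lin}(P)=\mathcal O(\kappa N\max\{L,\ell\})$. On branching trees, $\mathrm{lin}(P)=\mathcal O(\kappa N)$ for all $L$ and $\ell$. Both implied constants are absolute.*

Proof: See Appendix A.2. ∎

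A large number of levels does not by itself imply a large formulation, since levels might be encoded compactly or shared among scenarios. The next section gives a condition under which neither is possible.

## 4 Lower Bounds from Ramping Profiles

### 4.1 The General Structure

We use the following form of the fooling set bound (cf. [3, 11]).

**Lemma 1** *Let $\Phi$ be a face of $\mathrm{conv}(P)$. Let $F_1,\dots,F_R$ be affine functions, each with minimum value zero on $\Phi$, and let $p_1,\dots,p_R\in\Phi$. Suppose that $F_e(p_e)>0$ for all $e$ and that $F_e(p_g)F_g(p_e)=0$ for all $e\ne g$. Then $\mathrm{sdp}(P)\ge R$.*

Proof: See Appendix B.1. ∎

A *profile* assigns numbers $f_v\le r_v$ to each node $v$, all lying in one closed interval of length $D$. Each edge $\{v,w\}$ must be of one of three types.

- *Idle:* $r_v=r_w$ and $f_v=f_w$.
- *Rigid:* $r$ changes by $a$ or $-b$ from parent to child, and $f_v=f_w$.
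- *A drop from $v$ to $w$:* $r$ changes by $a$ or $-b$ from parent to child, and $r_w=f_w<f_v$. Either endpoint may be the parent.

One can view $r$ as a reference schedule that is shifted vertically. The numbers $f$ record where the shifted schedule is held up by the lower output limit.

Let $\mathcal N$ be a set of leaves whose edges are rigid and have the same increment $r_i-r_{i^-}$. A number $\mu$ is *visible* from $i\in\mathcal N$ if some path starts at $i^-$, avoids $\mathcal N$, uses only rigid edges and drops in their own direction, and ends at a node $h$ with $r_h=f_h=\mu$. The path may have length zero.

**Proposition 3** *If there are $K$ distinct numbers, each visible from every $i\in\mathcal N$, then $\mathrm{sdp}(P)\ge|\mathcal N|K$, for all $L$ and $\ell$.*

Proof: See Appendix B.2. ∎

### 4.2 Profiles That Depend Only on the Period

A *walk* is a sequence $r_0,\dots,r_H\in[0,D]$ with $1\le H\le T-1$ and increments in $\{a,-b\}$. A *low* of the walk is a value $r_t$ with $t<H$ such that $r_t\le r_s$ for all $s\ge t$.

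**Proposition 4** *On every tree, $\mathrm{sdp}(P)\ge n$. If some walk has $K$ distinct lows, then $\mathrm{sdp}(P)\ge nK$.*

Proof: For the first claim, apply Lemma 1 to the functions $y_i$ of the leaves. At the point $p_i$, leaf $i$ and all non-leaf nodes are online at level zero, and the other leaves are offline.

For the second claim, put $f_t=\min_{s\ge t}r_s$ for $t<H$ and $f_H=f_{H-1}$. Assign $(r_t,f_t)$ to all nodes of period $T-H+t$, and $(r_0,f_0)$ to all earlier nodes. The leaf edges are rigid. Every other edge within the last $H+1$ periods is rigid or is a drop from child to parent, and the remaining edges are idle. Hence every low is visible from every leaf, and Proposition 3 applies. ∎

**Theorem 1** *The following bounds hold on every tree, for all $L$ and $\ell$.*

*(i) If $a\ne b$ and $\max\{a,b\}\le D$, then*

$$\mathrm{sdp}(P)\ \ge\ n\cdot\min\left\{\left\lfloor \frac T2\right\rfloor,\ 1+\left\lfloor\frac{D-\max\{a,b\}}{|a-b|}\right\rfloor\right\}.$$

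*(ii) If $\rho>1$ and $m$ is a positive integer with $m\alpha\notin\mathbb Z$, then*

$$\mathrm{sdp}(P)\ \ge\ n\cdot\min\left\{\left\lfloor \frac{T-1}{m}\right\rfloor,\ \left\lfloor\frac{\rho-1}{\|m\alpha\|}\right\rfloor\right\}.$$

Proof: In each case let $K$ be the displayed minimum. We may assume $K\ge1$.

For (i), reflect so that $\delta=a-b>0$, and take the walk

$$0,\ a,\ \delta,\ a+\delta,\ \dots,\ (K-1)\delta,\ a+(K-1)\delta.$$

For (ii), reflect so that $\delta=ma\bmod\sigma$ equals $\sigma\|m\alpha\|$. Take $H=Km$ and

$$r_{jm+k}=j\delta+(ka\bmod\sigma),\qquad 0\le k<m,\quad jm+k\le H.\tag{3}$$

The increments are $a$ or $-b$, and the values lie in $[0,\sigma+K\delta]\subseteq[0,D]$.

Both walks have the lows $0,\delta,\dots,(K-1)\delta$, so Proposition 4 applies. ∎

**Example 1** *Take a flower with $n=T$, so that $N=2T-1$. Let $\overline C-\underline C=3$, $V^+=1$ and $L=\ell=1$. If $V^-=1$, then $\kappa=3$ and the minimum size is $\Theta(N)$. If $1-1/T\le V^-<1$, then Theorem 1(i) gives the lower bound $T\lfloor T/2\rfloor$, while $\kappa\le2T$. The minimum size is then $\Theta(N^2)$.*

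**Remark 1** *For the walk $0,a,2a,\dots$, the inequalities (5) used to prove Proposition 3 are the ramping inequalities (23) of [13], restricted to a face. Such a walk leaves $[0,D]$ after about $D/a$ steps. With slightly unequal rates, an alternating walk drifts slowly and can produce new lows over the whole horizon.*

## 5 Matching Bounds for Branching Trees

We separate the cases $\overline C-\underline C>V^++V^-$ and $\overline C-\underline C<V^++V^-$. In [13] they are associated with short and hourly commitment intervals.

### 5.1 Short Commitment Interval Case

When $\rho>1$, one child can ramp fully up while another ramps fully down. Side branches of the tree can then supply many numbers that are visible from other scenarios.

**Proposition 5** *If $\rho>1$, then $\mathrm{sdp}(P)\ge\eta\kappa N/96$ on every branching tree with $T\ge3$.*

Proof: See Appendix C.1. ∎

### 5.2 Hourly Commitment Interval Case

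When $\rho<1$, the levels miss an arc of the circle $\mathbb R/\sigma\mathbb Z$. A long sequence of full ramps that avoids this arc without repeating a level must drift steadily.

**Proposition 6** *If $\rho<1$, then $\mathrm{sdp}(P)\ge\eta\kappa n/2$ on every tree.*

Proof: Here $\kappa=\min\{T,q\}$ and $D=(1-\eta)\sigma$. If $\eta\kappa\le2$, use $\mathrm{sdp}(P)\ge n$. Otherwise reflect so that $q=q(a)$. Then $r_t=ta\bmod\sigma$, for $0\le t\le\kappa-1$, is a walk with $r_t\in(0,D]$ for $t\geq 1$.

By Dirichlet's theorem, there is an integer $1\le m\le1/\eta<\kappa/2$ with $\|m\alpha\|<\eta$. Since $0<r_m\le(1-\eta)\sigma$, we must have $0<r_m<\eta\sigma$. Hence $r_t+r_m<\sigma$, and so $r_{t+m}=r_t+r_m$ whenever $t+m\le\kappa-1$.

The walk therefore has the form (3) with $\delta=r_m$. Its number of distinct lows is at least

$$\lfloor(\kappa-1)/m\rfloor\ \ge\ \kappa/m-1\ \ge\ \eta\kappa/2.$$

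Proposition 4 completes the proof. ∎

**Theorem 2** *There is an absolute constant $C_0$ such that, for every generator and every branching tree with $T\ge3$,*

$$\frac{\eta}{96}\,\kappa N\ \le\ \mathrm{sdp}(P)\ \le\ \mathrm{lin}(P)\ \le\ C_0\,\kappa N.$$

Proof: The upper bound is Proposition 2. The lower bound is Proposition 5 for $\rho>1$ and is trivial for $\rho=1$. For $\rho<1$ it follows from Proposition 6, since a branching tree has $n\ge N/2$. ∎

**Example 2** *On a complete binary tree, $T=\log_2(N+1)$. For a fixed generator with $\rho>1$, the minimum size is $\Theta(N)$ if $V^+/V^-$ is rational and $\Theta(N\log N)$ otherwise. For generators with $q\ge T$ and $\rho\ge T$, it is $\Theta(N\log^2N)$.*

**Remark 2** *In the three-period hulls of [13], increasing $L$ adds many inequalities while increasing $\ell$ does not. Theorem 2 shows that on branching trees, with $\rho$ bounded away from one, neither parameter changes the order of the smallest extended formulation.*

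## 6 A Fixed Generator on General Trees

In a branching tree the horizon is at most logarithmic in $N$. Sparser trees allow longer horizons, and the excess over linear size becomes polynomial. In this section constants may depend on the generator.

**Theorem 3** *Fix a generator.*

*(i) If $\rho<1$ or $V^+/V^-$ is rational, then $\mathrm{lin}(P)=\mathcal O(N)$ over all trees. Otherwise $\mathrm{sdp}(P)/N$ is unbounded, even on flowers.*

*(ii) In all cases $\mathrm{lin}(P)=\mathcal O(NT)$. If $\rho>1$ and $V^+/V^-$ is irrational, there is a constant $C$ with the following property. For all $T\ge C$ and $N\ge CT^{3/2}$, some tree with $T$ periods and $N$ nodes has $\mathrm{sdp}(P)\ge NT/C$. In particular, the worst case over trees with $N$ nodes is $\Omega(N^{5/3})$.*

*(iii) Suppose that $\rho>1$ and that $\alpha$ is a Liouville number, that is, for each $k$ there are infinitely many $m$ with $0<\|m\alpha\|\le m^{-k}$. Then for every $\epsilon>0$ there are arbitrarily large flowers with $\mathrm{sdp}(P)\ge N^{2-\epsilon}$.*

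Proof: See Appendix C.2. ∎

**Remark 3** *Measured ramp rates are rational, but the denominator $q$ can exceed the horizon, and then $\kappa$ takes the same value as for an irrational ratio. Generator 1 of [13] has $D=125$ and $V^+=V^-=38$, so $q=2$. Changing $V^-$ to $37$ gives $q=75$.*

## 7 Conclusions

The size of an exact formulation of the stochastic self-scheduling polytope depends on the arithmetic of the two ramp rates. On branching trees with $\rho$ bounded away from one, the flow formulation over generation levels is optimal up to a constant factor, even among semidefinite formulations. On flowers with slightly unequal rates, a complete description can require order $N^2$ inequalities, whatever variables are added.

The bounds concern exact descriptions of the hull. They do not limit approximate formulations or the practical value of the cuts in [13]. Two questions remain open. The lower bound in Theorem 2 degenerates as $\rho\to1$, and we do not know the correct order there. For a fixed generator with $\rho>1$ and a ramp ratio such as $\sqrt2$, the worst-case exponent of $N$ lies between $5/3$ and $2$, and we have not determined it.

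## Appendix A Proofs for the Level Formulation

### A.1 Proof for Proposition 1

Take an extreme point of $\mathrm{conv}(P)$. It lies in $P$. Join two adjacent online nodes if a ramp constraint between them is tight. Every component of this graph contains a node of level $0$ or $D$, since otherwise all its levels could be shifted slightly in either direction.

Let $i$ be online, and let $j$ be such a node in its component. Modulo $\sigma$, a tight edge changes the level by $a$ when traversed forward in time, and by $-a\equiv b$ when traversed backward. Thus every node $v$ on the path from $j$ to $i$ satisfies

$$z_v-z_j\equiv(t(v)-t(j))\,a\pmod\sigma.$$

These differences are all nonnegative if $z_j=0$ and all nonpositive if $z_j=D$.

Put $m=|t(i)-t(j)|<T$. The path visits every period between $t(j)$ and $t(i)$. Hence there is a $V\in\{a,b\}$ such that $|z_i-z_j|\equiv mV$, and such that $(kV\bmod\sigma)\le D$ for all $0\le k\le m$. It follows that either $m<q(V)$ or $q(V)V\equiv0$. In both cases $mV$ is congruent to $kV$ for some $0\le k<\min\{T,q\}$.

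The path has at most $2T-2$ edges, so $|z_i-z_j|\le\sigma\min\{\rho,2T-2\}$. Each residue therefore allows at most

$$1+\min\{\rho,2T-2\}\le2\min\{T,\max\{1,\rho\}\}$$

values of $|z_i-z_j|$. There are two choices of $z_j$ and two of $V$, which gives at most $8\kappa$ levels. ∎

### A.2 Proof for Proposition 2

*States.* Let $h_i=T-t(i)$. Node $i$ has the online states $(\lambda,c)$ with $\lambda\in\Lambda$ and $0\le c\le\min\{L-1,h_i\}$, and the offline states $(\mathrm{off},c)$ with $0\le c\le\min\{\ell-1,h_i\}$. The integer $c$ is the number of further periods in which the status cannot change. At the root, $c=0$. The allowed transitions from $i^-$ to $i$ are

$$
\begin{aligned}
(\lambda,c)&\to(\lambda',(c-1)^+) &&\text{for } \lambda'\in\Lambda\cap[\lambda-b,\lambda+a],\\
(\lambda,0)&\to(\mathrm{off},\min\{\ell-1,h_i\}),\\
(\mathrm{off},c)&\to(\mathrm{off},(c-1)^+),\\
(\mathrm{off},0)&\to(\lambda',\min\{L-1,h_i\}) &&\text{for } \lambda'\in\Lambda.
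\end{aligned}
$$

By (1), assignments of states that use only allowed transitions correspond exactly to the points of $P$ whose online levels lie in $\Lambda$. The last transition is the one with $u_i=1$.

*Networks.* For each $i\ne0$ we build an acyclic network. Its sources are the states of $i^-$ and its sinks are the states of $i$. A source will reach a sink exactly when the transition is allowed. The last three types of transition are direct arcs.

For the first type, fix $c$ and cut the real line into blocks $[j\sigma,(j+1)\sigma)$. A window $[\lambda-b,\lambda+a]$ has length $\sigma$, so it is the union of a final part of one block and an initial part of the next. For each block, create two chains of copies of its points of $\Lambda$, one directed upward and one downward. Join each copy of $\lambda'$ to the sink $(\lambda',(c-1)^+)$. Join the source $(\lambda,c)$ to the following two copies, where they exist:

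- the lowest point at least $\lambda-b$ in the upward chain of the first block;
- the highest point at most $\lambda+a$ in the downward chain of the second block.

This gives the required reachability with at most $6|\Lambda|$ arcs for each $c$.

*Formulation.* Introduce a vector $\pi_i$ indexed by the states of each node $i$. Require $\pi_0$ to be a probability vector. Require a nonnegative flow in the network of $i$, with supplies $\pi_{i^-}$ and demands $\pi_i$. Let $x_i$ and $y_i$ be the expected output and status under $\pi_i$, and let $u_i$ be the total flow on the start-up arcs.

By Proposition 1, every extreme point of $\mathrm{conv}(P)$ is the image of a feasible solution. Conversely, take a feasible solution and decompose each flow into paths [6]. This gives a joint distribution of the states of $i^-$ and $i$, with marginals $\pi_{i^-}$ and $\pi_i$, supported on allowed transitions. Sample the state of the root, and then the state of each child conditionally on its parent. The result is a random point of $P$ with mean $(x,y,u)$. Hence the formulation is exact.

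By Proposition 1, the number of inequalities is

$$\mathcal O\Big(\kappa\sum_{i\in\mathcal V}\min\{\max\{L,\ell\},\,h_i+2\}\Big).$$

This proves the first claim. In a branching tree at most $N2^{-h}$ nodes have $h_i=h$, so the sum is $\mathcal O(N)$. ∎

## Appendix B Proofs for the Lower Bound Method

### B.1 Proof for Lemma 1

Take an exact formulation and add the equations that define $\Phi$. Let $Z$ be the resulting feasible set and $\xi^\circ$ a point of its relative interior. The kernel of $M_j(\xi^\circ)$ lies in the kernel of $M_j(\xi)$ for every $\xi\in Z$, and hence for every $\xi$ in the affine hull of $Z$. Restricting each block to the range of $M_j(\xi^\circ)$ therefore gives a strictly feasible description of $Z$ within that hull.

Let $\xi_g\in Z$ be a preimage of $p_g$. Since $F_e$ has minimum zero, strong duality gives matrices $B_{ej}\succeq0$ of order $d_j$ such that

$$F_e(p_g)=\sum_j\langle B_{ej},M_j(\xi_g)\rangle\qquad\text{for all }e,g.\tag{4}$$

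Assign each $e$ to a block $j$ with $\langle B_{ej},M_j(\xi_e)\rangle>0$. Choose $v_e$ in the range of $B_{ej}$ and $w_e$ in the range of $M_j(\xi_e)$ such that $v_e^\top w_e\ne0$.

Suppose that $e$ and $g$ are assigned to the same block $j$. If $F_e(p_g)=0$, then every term in (4) vanishes. The ranges of $B_{ej}$ and $M_j(\xi_g)$ are then orthogonal, so $v_e^\top w_g=0$. Consequently

$$\mathrm{tr}\big(v_ew_e^\top\,v_gw_g^\top\big)=(w_e^\top v_g)(w_g^\top v_e)$$

is zero for $e\ne g$ and nonzero for $e=g$. The matrices $v_ew_e^\top$ of block $j$ are thus linearly independent, and there are at most $d_j^2$ of them. Summing over $j$ proves the lemma. ∎

### B.2 Proof for Proposition 3

Let $\zeta=1$ if the common increment on $\mathcal N$ is $a$, and $\zeta=-1$ if it is $-b$. Order the visible numbers so that $\zeta\mu_1>\dots>\zeta\mu_K$.

*The face.* First impose $y_v=1$ for all $v\notin\mathcal N$. On this face the inequalities $-b\le z_v-z_{v^-}\le a$ are valid for all non-root $v\notin\mathcal N$. We may therefore also impose $z_v-z_{v^-}=r_v-r_{v^-}$ on all rigid edges with $v\notin\mathcal N$. Call the resulting face $\Phi$. It is the convex hull of $P\cap\Phi$.

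*The inequalities.* Consider a point of $P\cap\Phi$. The quantity $z-r$ is constant across rigid edges that avoid $\mathcal N$. Across a drop from $v$ to $w$ we have $r_w<f_v\le r_v$, so $r_v-r_w$ is exactly the ramp limit on $z_v-z_w$. Hence $z-r$ does not decrease across a drop.

Fix $i\in\mathcal N$ and $k$. Let $h$ be the end of a path that makes $\mu_k$ visible from $i$, and put

$$d_{ik}=z_{i^-}-r_{i^-}+\mu_k.$$

Following the path gives $z_h\ge d_{ik}$, and hence $z_h\ge d_{ik}^+$. Let $G_{ik}=z_h$ if $\zeta=1$, and $G_{ik}=z_h-d_{ik}$ if $\zeta=-1$. In both cases $G_{ik}\ge(\zeta d_{ik})^+$.

The ramp limit at $i$ gives $\zeta\big(z_i-(r_i-\mu_k)y_i\big)\le\zeta d_{ik}y_i$ when $y_i=1$, and both sides vanish when $y_i=0$. Thus

$$E_{ik}:=G_{ik}-\zeta\big(z_i-(r_i-\mu_k)y_i\big)\ \ge\ (\zeta d_{ik})^+-\zeta d_{ik}y_i\ \ge\ 0\tag{5}$$

on $P\cap\Phi$. The function $E_{ik}$ is affine, so it is nonnegative on $\Phi$.

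*The points.* For $1\le l\le K$ and $A\subseteq\mathcal N$, define $p(l,A)$ as follows. Set $u=0$. The leaves in $\mathcal N\setminus A$ are offline, and every other node $v$ is online at level

$$z_v=r_v-\min\{\mu_l,f_v\}\in[0,D].$$

Across idle and rigid edges between online nodes, $z$ changes exactly as $r$ does. Across a drop from $v$ to $w$, we have $z_w=(z_v-(r_v-r_w))^+$, which respects the ramp limits. There are no start-ups and only leaves shut down, so (1a)–(1c) hold for all $L$ and $\ell$. Hence $p(l,A)\in P\cap\Phi$.

The number $f$ does not increase along the paths in the definition of visibility. Therefore $f_i=f_{i^-}\ge\mu_l$ for all $i\in\mathcal N$. At $p(l,A)$ this gives

$$d_{ik}=\mu_k-\mu_l,\qquad z_h=(\mu_k-\mu_l)^+,\qquad z_i=(r_i-\mu_l)y_i.$$

Substituting into the definition of $E_{ik}$ yields

$$
E_{ik}(p(l,A))=
\begin{cases}
(\zeta\mu_k-\zeta\mu_l)^+, & i\notin A,\\
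(\zeta\mu_l-\zeta\mu_k)^+, & i\in A.
\end{cases}\tag{6}
$$

The first expression vanishes exactly when $k\ge l$, and the second exactly when $k\le l$.

*The fooling set.* Let $F_{ik}=E_{i,k+1}$ for $k<K$, let $F_{iK}=y_i$, and let $p_{ik}=p(k,\{i\})$. Each $F_{ik}$ is nonnegative on $\Phi$, vanishes at $p(1,\emptyset)$, and is positive at $p_{ik}$.

Take distinct pairs $(i,k)$ and $(j,l)$ with $k\le l$.

- If $i\ne j$, then $F_{jl}(p_{ik})=0$. This follows from the first line of (6) when $l<K$, and from $y_j=0$ when $l=K$.
- If $i=j$, then $k+1\le l$, and $F_{ik}(p_{il})=0$ by the second line of (6).

Lemma 1 gives $\mathrm{sdp}(P)\ge|\mathcal N|K$. ∎

## Appendix C Proofs for Branching and General Trees

Throughout this appendix, $W=D-\sigma$ and $R_t=(\varphi+ta)\bmod\sigma$ for a phase $\varphi$. The increments of $R_t$ are $a$ or $-b$. If $\varphi$ is uniform on $[0,\sigma)$, then so is each $R_t$.

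### C.1 Proof for Proposition 5

Reflect so that $b\ge\sigma/2$. Choose a child $c$ of the root with at most $n/2$ leaves below it. Let $\mathcal N$ consist of the other leaves, so $|\mathcal N|\ge N/4$. Put

$$M=\min\{q,\lceil(T-1)/2\rceil\}\ge\tfrac13\min\{T,q\},\qquad J=\lfloor(T-1)/2\rfloor\ge T/4.$$

Choose a downward path $v_2=c,v_3,\dots,v_{M+1}$. Since the tree is branching and $M+1+J\le T$, below each $v_t$ there is a downward side path of $J$ nodes that avoids the first path. These side paths are pairwise disjoint.

Define a profile in three steps.

1. On $v_2,\dots,v_{M+1}$ and on all nodes outside the subtree of $c$, set $r_v=R_{t(v)}$ and $f_v=0$.
2. If $R_t<b$, give the $j$th node of the side path of $v_t$ the values $r=f=R_t-jb$, for all $1\le j\le J$ with $R_t-jb\ge-W$.
3. Every remaining node copies the values of its parent.

The edges in these three steps are rigid edges, drops and idle edges, respectively. All values lie in $[-W,\sigma]$, an interval of length $D$.

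Every value assigned in step 2 is visible from every leaf in $\mathcal N$. These values are distinct. Indeed, $R_t-jb\in[-jb,-(j-1)b)$ determines $j$, and $R_2,\dots,R_{M+1}$ are distinct because $M\le q$.

For uniform $\varphi$, the expected number of these values is

$$\frac M\sigma\sum_{j=1}^J\Big|[-jb,-(j-1)b)\cap[-W,0)\Big|=\frac M\sigma\min\{Jb,W\}\ \ge\ M\min\{J/2,\ \rho-1\}.$$

Since $\rho-1=\eta\rho$, this is at least $\eta\kappa/24$. Some phase attains at least the expectation, and Proposition 3 gives $\mathrm{sdp}(P)\ge\eta\kappa N/96$. ∎

### C.2 Proof for Theorem 3

For a fixed generator, $\kappa=\mathcal O(\min\{T,q\})$. Moreover, $q$ is finite exactly when $\rho<1$ or $\alpha$ is rational. The upper bounds in (i) and (ii) thus follow from Proposition 2.

*Lower bound in (i).* Let $\rho\ge1$ and let $\alpha$ be irrational. Choose $\varphi$ so that no $R_t$ with $t\in\mathbb Z$ is zero. The sequence $R_0,R_{-1},R_{-2},\dots$ is positive and, by density, has infimum zero. It therefore reaches a new strict minimum infinitely often. Hence the number of distinct lows of the walk $R_{1-T},\dots,R_0$ tends to infinity with $T$. Apply Proposition 4 to flowers with $n=T$.

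*Lower bound in (ii).* Put $\gamma=\min\{a,b,W/2\}/\sigma\le1/2$ and $C=\max\{8/\gamma,\gamma^{-2}\}$. Let $T\ge C$ and $N\ge CT^{3/2}$.

By Dirichlet's theorem there is an integer $1\le m\le\sqrt T$ such that $\delta=\sigma\|m\alpha\|$ satisfies $0<\delta<\sigma/\sqrt T$. Reflect so that $ma\equiv-\delta\pmod\sigma$. Put

$$J=\lfloor\gamma\sqrt T\rfloor\ge1,\qquad B=\lfloor(T-1)/(Jm)\rfloor.$$

Then $J\delta\le\gamma\sigma\le b$ and $Jm\le T/2$. In particular, $B\ge1$ and $BJm\ge(T-1)/2$.

Partition the periods $2,\dots,BJm+1$ into $Bm$ progressions of the form $\{t,t+m,\dots,t+(J-1)m\}$. Build a tree from a main path of $T-1$ nodes. For each first term $t$ of a progression, attach to the main node of period $t-1$ a side path that runs from period $t$ to period $T$. So far there are at most

$$T+T^2/J\le3T^{3/2}/\gamma\le N/2$$

nodes. Attach a set $\mathcal N$ of further leaves to the end of the main path to bring the total to $N$. Then $|\mathcal N|\ge N/2$.

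Set $r_v=R_{t(v)}$ on the main path and on $\mathcal N$. Call the side path that starts in period $t$ *good* if $R_t\ge(1-\gamma)\sigma$. On a good path, assign to the node of period $t+jm+k$ the value

$$r=R_t-\sigma-j\delta+(ka\bmod\sigma),\qquad 0\le k<m,\quad jm+k\le(J-1)m.$$

All increments on this part of the path are $a$ or $-b$:

- The first increment is $-b$, because $R_t\ge a$ implies $R_{t-1}=R_t-a$.
- Increments with $j$ fixed are those of $ka\bmod\sigma$.
- The increment from $(j,m-1)$ to $(j+1,0)$ is $-b$, because $(m-1)a\bmod\sigma=b-\delta$.

Every remaining node copies $r$ from its parent. Let $f_v$ be the minimum of zero and the values of $r$ on the path from the root to $v$. All numbers lie in $[-2\gamma\sigma,\sigma]\subseteq[-W,\sigma]$, so this is a profile.

Each good path makes the $J$ numbers $R_t-\sigma-j\delta$, for $0\le j<J$, visible from every leaf in $\mathcal N$. They are congruent to $\varphi+(t+jm)a$ modulo $\sigma$. The periods $t+jm$ are distinct over all paths and $\alpha$ is irrational, so all these numbers are distinct.

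For uniform $\varphi$, each side path is good with probability $\gamma$. Some phase therefore gives at least $\gamma BmJ\ge\gamma T/4$ visible numbers. Proposition 3 yields

$$\mathrm{sdp}(P)\ge\gamma NT/8\ge NT/C.$$

For large $N$, the choice $T=\lfloor(N/C)^{2/3}\rfloor$ gives the bound $\Omega(N^{5/3})$.

*Part (iii).* Fix $k$ with $1/(k+1)<\epsilon$. Take a large $m$ with $0<\|m\alpha\|\le m^{-k}$, and a flower with $n=T=m^{k+1}+1$. Theorem 1(ii) gives

$$\mathrm{sdp}(P)\ \ge\ n\min\{m^k,\lfloor(\rho-1)m^k\rfloor\}=\Omega\big(N^{2-1/(k+1)}\big),$$

which exceeds $N^{2-\epsilon}$ for large $m$. ∎
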